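# A Short Proof of the Guarantees for Probabilistic Split in 2×2 Tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding and Simonoff (2006) proved three guarantees for probabilistic split, the missing data method of C4.5. They concern a 2×2 table in the large-sample limit, with no pruning and a complete testing set, when missingness is independent of either the predictor or the target given the other. We derive all three from one determinant identity, which treats both hypotheses at once. It shows that the estimate in each leaf lies between its complete data value and the overall class proportion, so the tree returns either the complete data rule or the majority rule. The proof uses only a cross-product condition on the probabilities of being observed. We show that this condition is also necessary if the guarantees are to hold for every table.

**Keywords:** C4.5, Classification tree, Cross-product ratio, Missing data, Shrinkage.

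## 1 PROBABILISTIC SPLIT AND THE PROBLEM OF MISSING PREDICTORS

A classification tree must decide what to do with a training case whose split variable is missing. Probabilistic split (Quinlan, 1993) divides the case among the child nodes, in the proportions shown by the cases where the variable is observed. This changes the class proportions in the children, and so it can change their labels.

Ding and Simonoff (2006), hereafter DS, studied this effect for one binary predictor and a binary target, in the large-sample limit and without pruning. Of their six theorems, the one with the most substantial proof is Theorem 4, and it is the subject of this paper. It assumes that missingness is independent of one variable given the other. It concludes that probabilistic split never makes an uninformative predictor look informative, that any nonconstant rule it finds is correct, and that its accuracy on complete test data is at least one half.

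Our proof compares each leaf with the root. The target is never missing, so the class proportion at the root is exact. The difference between leaf and root is the determinant of the table of observed cases divided by a row total. Under either hypothesis, missingness multiplies the determinant by a constant $c$ and the row total by a factor of at least $c$. The leaf therefore moves toward the root without passing it, and the three conclusions follow.

Earlier work is reviewed in Section 2, and notation is fixed in Section 3. Section 4 states the results, Section 5 illustrates them, and Section 6 concludes. All proofs are in the Appendix.

## 2 PREVIOUS RESEARCH

The only earlier proof of the theorem that we know of is that of DS. A revised version of their paper appeared as Ding and Simonoff (2010). Our numbering and comments refer to the 2006 version, which is the one we have checked.

DS prove each of the three conclusions separately under each of the two hypotheses, making six arguments, and use a table of possible relative accuracies. Along the way they show that probabilistic split preserves the order of the two conditional class probabilities. They also show that the leaf estimates are averages of those probabilities when missingness is independent of the target given the predictor. Our identity (3) refines both observations.

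One step of their proof needs repair. In the second case of Part 1, $P(X=0,Y=0)$ is replaced by $P(Y=0\mid X=0)$, which drops a factor $P(X=0)$. With that factor restored, the chain of inequalities requires $P(M=0)\ge P(M=0\mid X=0)$, where $M$ is the missingness indicator, and this need not hold. The theorem itself is correct, and we use no step of the original proof.

Two later studies treat regression trees with data missing completely at random. Josse, Chen, Prost, Scornet, and Varoquaux (2019) compared the risks of several methods, including probabilistic split, in a simple model. Zakrisson (2023) studied the bias of probabilistic split in a tree with two leaves. His expression for the bias corresponds to the special case of (3) in which missingness depends on neither variable.

The cross-product condition (2) below is not new. It is the classical condition under which selection leaves an odds ratio unchanged (Kleinbaum, Morgenstern, and Kupper, 1981). Bartlett, Harel, and Carpenter (2015) review its counterpart for logistic regression on complete cases. Our contribution is to apply it to the difference between leaf and root, where it yields the whole theorem.

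## 3 THE SETTING OF THE STUDY

We work in the setting of DS. The training data follow the population probabilities exactly, stopping and pruning rules are ignored, and the testing set is complete. The predictor $X$ and target $Y$ take values in $\{0,1\}$, and both values of $X$ have positive probability. We set $M=1$ if $X$ is missing and $M=0$ otherwise. Write

$$
\pi_{xy}=P(X=x,Y=y),\qquad r_{xy}=P(M=0\mid X=x,Y=y),\qquad o_{xy}=r_{xy}\pi_{xy}.
$$

Thus $\pi$ is the full table and $o$ is the table of observed cases. A subscript $+$ denotes summation over that index.

**Rules.** A node is labelled 0 if its proportion of class 0 exceeds $1/2$, and 1 otherwise. This includes the convention of DS for ties. We compare three rules:

- the *majority rule* $m$, the constant label given by $p=P(Y=0)$;
- the *complete data rule* $f$, where $f(x)$ is the label given by $p_x=P(Y=0\mid X=x)$;
- the *fitted rule* $g$, where $g(x)$ is the label given by $q_x$, the proportion of class 0 in leaf $x$ under the missing data method.

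The accuracy of a rule is $Acc(g)=P(g(X)=Y)$, and the relative accuracy is $RelAcc=Acc(g)/Acc(f)$.

**Methods.** Under probabilistic split, leaf $x$ receives the observed cases with $X=x$ and the fraction $w_x=o_{x+}/o_{++}$ of every incomplete case. Its total mass is $w_xP(M=0)+w_xP(M=1)=w_x$, so

$$
q_x=\frac{o_{x0}\,o_{++}}{o_{x+}}+P(M=1,Y=0). \tag{1}
$$

Mode imputation instead sends every incomplete case to the leaf of the more frequently observed value of $X$. If some value of $X$ is never observed, neither method can split, and we set $q_0=q_1=p$.

**Missingness.** If $M$ is independent of $Y$ given $X$, then $r_{xy}$ depends only on $x$. If $M$ is independent of $X$ given $Y$, then $r_{xy}$ depends only on $y$. (On cells of probability zero we choose $r_{xy}$ to fit this pattern.) In both cases

$$
r_{00}\,r_{11}=r_{01}\,r_{10}. \tag{2}
$$

## 4 THE BEHAVIOR OF THE MISSING DATA METHODS

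### 4.1 The main result

**Theorem 1.** *In the setting of Section 3, suppose that $M$ is independent of either $X$ or $Y$ given the other, or more generally that (2) holds. Then the rule $g$ given by probabilistic split is either $f$ or $m$. Moreover:*

1. *if $f(0)=f(1)$, then $g=f$;*
2. *if $g(0)\ne g(1)$, then $g=f$;*
3. *$Acc(g)\ge\max(p,1-p)\ge 1/2$, and $RelAcc\ge 1/2$.*

Parts 1–3 contain Theorem 4 of DS. The hypothesis is weaker, since (2) allows missingness to depend on both variables. Part 3 is stronger, since it shows that in this setting probabilistic split is never less accurate than discarding the predictor.

### 4.2 Related results

The proof of Theorem 1 does not depend on the results in this subsection. The first is Theorem 5 of DS, with the same stronger conclusions.

**Theorem 2.** *In the setting of Section 3, if $M$ is independent of $Y$ given $X$, then all the conclusions of Theorem 1 hold for mode imputation.*

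The next result shows that (2) cannot be weakened if the guarantees are to cover all tables.

**Theorem 3.** *Fix probabilities $r_{xy}$ that violate (2). Then for probabilistic split there is a table $\pi$ for which Parts 1 and 2 of Theorem 1 fail, and a table for which $Acc(g)<1/2$.*

DS also bound the loss from deleting incomplete cases, in their Theorems 2 and 3. These bounds have a short proof as well.

**Theorem 4.** *Let $Y$ be binary, allow any number of predictors, and fix a finite partition of the predictor space. Let $f$ label each part by a majority class in the full population, and let $g$ label it by a majority class among the complete cases. If a proportion $P_M$ of the cases is incomplete, then on a complete testing set*

$$
Acc(f)-Acc(g)\le P_M
\qquad\text{and}\qquad
RelAcc\ge\frac{1-P_M}{1+P_M}.
$$

Theorems 1 and 6 of DS already have direct proofs, and we do not revisit them.

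## 5 A NUMERICAL EXAMPLE

Take $P(X=0)=0.5$, $p_0=0.8$ and $p_1=0.4$, so that $p=0.6$. Suppose that $X$ is observed in 90% of the cases of class 0. Table 1 shows what happens as it is observed less often in class 1.

| $P(M=0\mid Y=1)$ | $q_0$ | $q_1$ | Fitted rule | Accuracy |
|---|---|---|---|---|
| 0.5 | 0.710 | 0.464 | $f$ | 0.7 |
| 0.2 | 0.647 | 0.525 | $m$ | 0.6 |

*Table 1: Probabilistic split when missingness depends only on the target.*

In both rows, each estimate lies between its complete data value and $0.6$. In the second row $q_1$ has crossed $1/2$, and the tree falls back on the majority rule.

## 6 CONCLUSION AND FUTURE STUDY

In a 2×2 table satisfying (2), probabilistic split shrinks both leaves toward the root, and this one fact accounts for the three guarantees of DS. Like the original theorem, the result concerns population proportions and a single binary split. It would be useful to know how much of it survives sampling variation, pruning and repeated splitting.

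## 7 APPENDIX: PROOFS OF THE THEOREMS

**Proof of Theorem 1:** Probabilistic split shrinks each leaf toward the root.

*Proof.* *Step 1: $q_x$ lies between $p$ and $p_x$, endpoints included.* This is trivial if some value of $X$ is never observed, so assume that $o_{0+},o_{1+}>0$. Subtracting $p=o_{+0}+P(M=1,Y=0)$ from (1) gives

$$
q_x-p=\frac{o_{x0}\,o_{++}-o_{+0}\,o_{x+}}{o_{x+}}=(-1)^x\,\frac{\det o}{o_{x+}},
$$

where $\det o=o_{00}o_{11}-o_{01}o_{10}$. The same calculation with no missing data gives $p_x-p=(-1)^x\det\pi/\pi_{x+}$.

Let $c$ be the common value of the two products in (2). Then $\det o=c\det\pi$. Also $c\le r_{xy}$ for all $x$ and $y$, since $c$ is the product of $r_{xy}$ and another probability. Hence $o_{x+}\ge c\,\pi_{x+}$, and

$$
q_x-p=\lambda_x\,(p_x-p),\qquad \lambda_x=\frac{c\,\pi_{x+}}{o_{x+}}\in[0,1]. \tag{3}
$$

*Step 2: the rule.* A number between two others receives the same label as at least one of them. By Step 1, $g(x)\in\{f(x),m\}$ for each $x$. Since $p$ lies between $p_0$ and $p_1$, we also have $f(x)=m$ for at least one $x$. At that $x$ all three rules agree, and at the other, $g$ agrees with $f$ or with $m$. Therefore $g=f$ or $g=m$.

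If $f$ is constant, then $f=m$, which gives Part 1. If $g$ is not constant, then $g\ne m$, which gives Part 2. Finally,

$$
1\ge Acc(f)=\sum_x\max_y\pi_{xy}\ \ge\ \max_y\pi_{+y}=Acc(m)=\max(p,1-p),
$$

which gives Part 3. □

**Proof of Theorem 2:** Mode imputation also shrinks toward the root.

*Proof.* Step 2 above used only the conclusion of Step 1, so it is enough to verify that conclusion. We may again assume that both values of $X$ are observed. By symmetry, let the imputed value be 0, and put $s=P(M=1\mid X=1)$.

Because $M$ is independent of $Y$ given $X$, imputation moves the same fraction $s$ of each class from leaf 1 to leaf 0. Thus $q_1=p_1$. The mass of class $y$ in leaf 0 is

$$
\pi_{0y}+s\,\pi_{1y}=(1-s)\,\pi_{0y}+s\,\pi_{+y},
$$

so $q_0$ is a weighted average of $p_0$ and $p$. □

**Proof of Theorem 3:** The cross-product condition is necessary.

*Proof.* Start from the table with every $\pi_{xy}=1/4$. Here $p=1/2$ and $\det o=(r_{00}r_{11}-r_{01}r_{10})/16\ne0$, so both rows of $o$ are nonzero. The first display in the proof of Theorem 1 did not use (2). It shows that $q_0$ and $q_1$ lie strictly on opposite sides of $1/2$. Hence $g$ is nonconstant, and by continuity it is the same rule for all nearby tables.

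Keep $P(X=0)=1/2$ and let $\varepsilon>0$ be small. Taking $p_0=p_1=1/2+\varepsilon$ makes $f$ constant, so Parts 1 and 2 fail. Taking instead $P(Y=g(x)\mid X=x)=1/2-\varepsilon$ for both $x$ gives $Acc(g)=1/2-\varepsilon$. □

**Proof of Theorem 4:** The loss from deleting incomplete cases.

*Proof.* Let $C$ be the event that a case is complete. The choice of $g$ gives $P(f(X)=Y,\,C)\le P(g(X)=Y,\,C)$, so $Acc(f)\le Acc(g)+P_M$.

The choice of $f$ makes it at least as accurate as the rule $1-g$, so $Acc(f)+Acc(g)\ge1$. Therefore

$$
Acc(f)-Acc(g)\le P_M\,\bigl(Acc(f)+Acc(g)\bigr),
$$

which rearranges to the bound on $RelAcc$. □

## References

Bartlett, J. W., Harel, O., and Carpenter, J. R. (2015), "Asymptotically Unbiased Estimation of Exposure Odds Ratios in Complete Records Logistic Regression," *American Journal of Epidemiology*, 182, 730–736.

Ding, Y., and Simonoff, J. S. (2006), "An Investigation of Missing Data Methods for Classification Trees," working paper dated December 3, Stern School of Business, New York University.

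Ding, Y., and Simonoff, J. S. (2010), "An Investigation of Missing Data Methods for Classification Trees Applied to Binary Response Data," *Journal of Machine Learning Research*, 11, 131–170.

Josse, J., Chen, J. M., Prost, N., Scornet, E., and Varoquaux, G. (2019), "On the Consistency of Supervised Learning with Missing Values," arXiv:1902.06931.

Kleinbaum, D. G., Morgenstern, H., and Kupper, L. L. (1981), "Selection Bias in Epidemiologic Studies," *American Journal of Epidemiology*, 113, 452–463.

Quinlan, J. R. (1993), *C4.5: Programs for Machine Learning*, Morgan Kaufmann, San Francisco, CA.

Zakrisson, H. (2023), "Trinary Decision Trees for Handling Missing Data," arXiv:2309.03561.
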